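# Learning Markov Chains from Aggregate Counts Before They Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many snapshots of a population are needed to learn the Markov chain that its members follow, when only the number of individuals in each state is recorded. Consider $n$ independent stationary individuals on $d$ states, with stationary masses at least $\pi_*$ and spectral gap $\gamma$, and let $n$ be large enough to keep every state occupied. Then accuracy $\varepsilon$ at confidence $1-1/n$ takes $d^2/\varepsilon^2+1/(n\pi_*\gamma)$ snapshots. A large population thus leaves the statistical cost unchanged but removes the cost of slow mixing. The rate is attained by regressing the counts forward and backward in time with a single matrix. The classical forward regression needs $\gamma^{-1/2}$ snapshots however large the population is. Finally, with a polynomially large population, the first term suffices at constant confidence for every chain, including reducible and periodic ones.

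## 1 Introduction

Recovering the transition matrix $P$ of a Markov chain from *aggregate counts* is one of the oldest problems of learning without correspondences. A population of $n$ individuals moves independently on $d$ states, and at times $0,\dots,T$ one records only how many individuals are in each state. Such data arise in psychology (Miller, 1952), economics (Lee et al., 1970), bird migration (Sheldon et al., 2007), and wherever privacy rules out tracking (Bernstein and Sheldon, 2016).

The classical theory fixes the chain and lets the amount of data grow. It leaves open how many snapshots are needed, and how this number depends on $d$, on $n$, and on the spectral gap $\gamma$. In equilibrium the expected counts are constant, so the dynamics show only in the fluctuations. These take time $1/\gamma$ to renew themselves, whatever the size of the population. One might therefore expect that $T$ must exceed $1/\gamma$.

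We show that it need not. If the population keeps every state occupied, then the minimax number of snapshots for accuracy $\varepsilon$ at high confidence is, up to logarithmic factors,
$$
\frac{d^2}{\varepsilon^2}+\frac{1}{n\pi_*\gamma},\tag{1}
$$
where $\pi_*$ bounds the stationary masses from below.

Our estimator targets the density of a transition relative to the product of its marginals. This one object describes both the chain and its time reversal, so it can be fitted by least squares in both directions at once. The entries that the forward regression determines poorly are determined well by the backward regression.

**Related work.** Conditional least squares for aggregate counts goes back to Miller (1952) and Madansky (1959). Its asymptotic theory was developed by van der Plas (1983) and Kalbfleisch and Lawless (1984). Bernstein and Sheldon (2016) give a moment estimator that remains consistent for noisy counts. We know of no earlier finite-sample minimax result for this problem. For one fully observed trajectory, Wolfer and Kontorovich (2019) obtain minimax bounds, and their sample size contains the term $1/(\pi_*\gamma)$.

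Two consecutive snapshots form a *broken sample*, that is, a sample of pairs whose pairing has been lost. Our first lower bound uses the second-moment formula for broken samples of Bai and Hsing (2005) and Jiao et al. (2025). Beier et al. (2024) and Bi et al. (2026) estimate a joint law from independent broken samples, the latter at a rate uniform in the size of each sample. Mixing plays no role there.

Simchowitz et al. (2018) analyze least squares for linear systems without mixing. Their bounds depend on the smallest eigenvalue of a Gramian, which is tiny here. Combining forward and backward prediction errors is Burg's device in spectral estimation, and the resulting Sylvester equation appears in Nuttall (1976) and Strand (1977). Our contribution on this point is the proof that the device removes the relaxation time. We take the loss, and the penalization of a density toward a prior, from Della Vecchia et al. (2025).

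**Contributions.** (i) We give a closed-form estimator that attains (1) without knowing the stationary distribution or the gap. (ii) We prove that both terms in (1) are necessary. (iii) We show that conditional least squares needs $\gamma^{-1/2}$ snapshots in cases where $O(\log(1/\gamma))$ suffice. (iv) We remove all mixing assumptions when the population is polynomially large.

**Organization.** Section 2 sets up the model and Section 3 defines the estimator. Section 4 gives the matching bounds, and Section 5 treats chains that do not mix. Section 6 concludes. All proofs are in the appendix.

## 2 Aggregate counts: General framework

Let $P$ be a transition matrix on $d\ge2$ states, with a stationary distribution $\pi$ such that
$$
\min_i\pi_i\ge\pi_*>0.\tag{2}
$$
Let $X^1,\dots,X^n$ be independent chains with transition matrix $P$, each started from $\pi$. We observe the vectors $N_0,\dots,N_T$, where $N_t(i)=\#\{a:X_t^a=i\}$. Both $P$ and $\pi$ are unknown.

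**Standing Assumption.** *Independence, stationarity, and (2) are in force in every statement below.*

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The law of one transition is $Q_{ij}=\pi_iP_{ij}$. We measure the error of an estimate $\hat P$ by
$$
\mathcal E(\hat P)=\|\hat P-P\|_\pi^2,\qquad \|B\|_p^2=\sum_{i,j}\frac{p_i}{p_j}B_{ij}^2 .\tag{3}
$$
This is the squared $L^2(\pi\otimes\pi)$ error in the density of $Q$ relative to $\pi\otimes\pi$. By Cauchy–Schwarz it controls the average $\ell_1$ error of the rows,
$$
\sum_{i,j}\pi_i|\hat P_{ij}-P_{ij}|\le\mathcal E(\hat P)^{1/2}.\tag{4}
$$

Put $\Pi=\operatorname{diag}(\pi)$, $u=(\sqrt{\pi_i})_i$, and
$$
K=\Pi^{1/2}P\,\Pi^{-1/2},\qquad x_t=(n\Pi)^{-1/2}N_t .
$$
Then $K_{ij}=Q_{ij}/\sqrt{\pi_i\pi_j}$ and $Ku=K^\top u=u$. Define the forward and backward innovations
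$$
\xi_{t+1}=x_{t+1}-K^\top x_t,\qquad \eta_t=x_t-Kx_{t+1},
$$
and the matrices $\Sigma=I-K^\top K$ and $\Sigma'=I-KK^\top$. Let $\mathcal F_t$ be generated by all individual paths up to time $t$.

**Lemma 2.1.** *Given $\mathcal F_t$, the vector $\xi_{t+1}$ is a sum of $n$ independent centered vectors, each of squared norm at most $2/(n\pi_*)$. Its conditional covariance is $\sum_i n^{-1}N_t(i)\Sigma_i$, for fixed matrices $\Sigma_i\succeq0$ with $\sum_i\pi_i\Sigma_i=\Sigma$. In particular, $\|K\|\le1$. The time-reversed population also satisfies the standing assumption, with $K^\top,\eta,\Sigma'$ in place of $K,\xi,\Sigma$.*

See Appendix A.1 for the proof. Where mixing is assumed, it takes the form
$$
\|K^k-uu^\top\|^2\le1-k\gamma\qquad\text{for some integer }k\ge1\text{ and some }\gamma>0.\tag{5}
$$
Every irreducible aperiodic chain satisfies (5), and the best $\gamma$ is the pseudo-spectral gap of Paulin (2015). For a reversible chain one may take $k=1$ and let $\gamma$ be the absolute spectral gap.

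## 3 Sample estimator and its closed form

Consider a block of snapshots $N_0,\dots,N_m$. Put
$$
\hat\pi=\frac1{nm}\sum_{t<m}N_t,\qquad\hat\Pi=\operatorname{diag}(\hat\pi),\qquad\hat x_t=(n\hat\Pi)^{-1/2}N_t .
$$
For $\lambda\ge0$ and a prior matrix $B_0$, let $\hat K$ solve the convex problem
$$
\underset{B\in\mathbb R^{d\times d}}{\text{minimize}}\ \sum_{t<m}\Big(|\hat x_{t+1}-B^\top\hat x_t|^2+|\hat x_t-B\hat x_{t+1}|^2\Big)+2\lambda\|B-B_0\|_F^2 .\tag{6}
$$
The *block estimator* is $\hat P=\hat\Pi^{-1/2}\hat K\hat\Pi^{1/2}$. Where this is undefined, we set $\hat P=I$. The penalty is used only in Section 5.

Define
$$
A_0=\sum_{t<m}\hat x_t\hat x_t^\top+\lambda I,\qquad A_1=\sum_{t<m}\hat x_{t+1}\hat x_{t+1}^\top+\lambda I .
$$

**Lemma 3.1.** *Suppose that $A_0$ and $A_1$ are positive definite. Then the Sylvester equation $A_0Y+YA_1=R$ has a unique solution $Y=\mathcal S(R)$, and*
$$
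\|\mathcal S(R)\|_F\le\tfrac12\|A_0^{-1/2}RA_1^{-1/2}\|_F .\tag{7}
$$
*The solution of (6) is $\hat K=2\,\mathcal S\big(\sum_{t<m}\hat x_t\hat x_{t+1}^\top+\lambda B_0\big)$.*

The proof is in Appendix A.2. The essential feature of (7) is that the noise is normalized on both sides. One side makes it a self-normalized martingale. The other side cancels the covariance of the innovations, because each Gram matrix dominates the covariance of the innovations that feed into it. Small eigenvalues then enter only through a logarithm.

To reach confidence $1-\delta$, we cut the record into $b=\lceil18\log(4/\delta)\rceil$ consecutive blocks of $m=\lfloor T/b\rfloor$ steps and compute each block estimator with $\lambda=0$. Around each of these, we take the smallest $\|\cdot\|_{N_0/n}$-ball that contains more than half of them. The estimator $\hat P_\delta$ is the center of the smallest such ball. It depends only on the data and on $\delta$.

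## 4 Optimal error rates

**Theorem 4.1.** *Assume (5). Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(8dT/\delta)$. If $n\pi_*\ge12\ell$ and*
$$
T\ge C\log\frac4\delta\,\Big(d^2\big(k+\varepsilon^{-2}\big)\log\frac{\ell}{\gamma}+\frac{\log d}{n\pi_*\gamma}\Big),\tag{8}
$$
*then $\mathcal E(\hat P_\delta)\le\varepsilon^2$ with probability at least $1-\delta$.*

The proof is given in Appendix A.3.

For the converse, consider all chains on $d$ states that satisfy (2), and (5) with $k=1$. Let $T^\star$ be the least $T$ for which some estimator achieves $\mathcal E\le\varepsilon^2$ with probability at least $1-\delta$ on each of them.

**Theorem 4.2.** *Let $d\ge20$, $\pi_*\le1/d$, $\gamma\le1/2$, $\varepsilon\le1/130$, and $\delta\le1/2$.*

1. *Statistical cost: for every $n\ge1$, we have $T^\star\ge cd^2/\varepsilon^2$. This holds even if only the left side of (4) is required to be at most $\varepsilon$.*
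2. *Mixing cost: if $n\pi_*\ge1$ and $\delta\le c\min\{1,d/\sqrt{n\pi_*}\}$, then $T^\star\ge1/(32n\pi_*\gamma)$.*

See Appendix A.4 for the proof. Together, the two theorems determine the sample complexity.

**Corollary 4.3.** *Let all conditions of Theorem 4.2 hold, put $\mathcal L=\log(d/(\gamma\varepsilon\delta))$, and suppose that $n\pi_*\ge C\mathcal L$. Then*
$$
c\Big(\frac{d^2}{\varepsilon^2}+\frac1{n\pi_*\gamma}\Big)\le T^\star\le C\mathcal L^2\Big(\frac{d^2}{\varepsilon^2}+\frac1{n\pi_*\gamma}\Big).
$$

Indeed, $\ell=O(\mathcal L)$ when $T$ is of the order of the right side. The condition on $\delta$ holds for $\delta=1/n$ once $n$ exceeds an absolute constant. It holds for a small constant $\delta$ when $n\pi_*\le d^2$.

The backward term in (6) cannot simply be dropped. The classical conditional least squares estimator minimizes $\sum_{t<T}|N_{t+1}-B^\top N_t|^2$ over all matrices $B$.

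**Proposition 4.4.** *For each $\gamma\in(0,1/4]$ there is a symmetric chain on three states, satisfying (5) with $k=1$, with the following property. If $2\le T\le\gamma^{-1/2}$ and $n$ is sufficiently large, then with probability at least $1/20$ every conditional least squares solution has $\mathcal E\ge10^{-4}$.*

The proof is in Appendix A.5. For the same chain and large $n$, Theorem 4.1 reaches any fixed accuracy and confidence with $O(\log(1/\gamma))$ snapshots.

## 5 Chains that do not mix

The mixing cost in Theorem 4.2 comes from ties. If two nearly closed states hold equally many individuals, then the counts do not reveal whether their occupants stay or swap. Ties become rare as $n$ grows, and the next result shows that the mixing cost then disappears.

**Theorem 5.1.** *Let $P$ be any transition matrix, and let the bound $\pi_*$ in (2) be known. If $T\ge Cd^2\log n$ and $n\ge(T/\pi_*)^{30}$, then an explicit estimator satisfies*
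$$
\mathcal E(\hat P)\le C\,\frac{d^2\log n}{T}
$$
*with probability at least $4/5$.*

The estimator is (6) with a small penalty, and with a prior that matches nearly closed groups of states to their successors. It is constructed in Appendix A.6. We have not optimized the exponent. The theorem shows that some restriction on $\delta$ is unavoidable in part 2 of Theorem 4.2. By part 1, its rate is optimal up to the factor $\log n$.

## 6 Conclusion

Learning a Markov chain from exact aggregate counts takes order $d^2/\varepsilon^2$ snapshots however many individuals are counted. The cost of slow mixing, in contrast, is divided by the size of the population, and a forward–backward regression realizes this gain.

Several cases remain open. We do not treat noisy counts, nonstationary starts, or populations too small to occupy every state. At constant confidence, we locate the disappearance of the mixing cost only between $n\asymp d^2/\pi_*$ and the polynomial in Theorem 5.1.

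## References

- Bai, Z. and T. Hsing (2005). The broken sample problem. *Probab. Theory Related Fields* 131.
- Beier, F., H. Bi, C. Sarrazin, B. Schmitzer, and G. Steidl (2024). Transfer operators from batches of unpaired points via entropic transport kernels. arXiv:2402.08425.
- Bernstein, G. and D. Sheldon (2016). Consistently estimating Markov chains with noisy aggregate data. *AISTATS*.
- Bi, H., B. Schmitzer, and T. D. Stier (2026). Density estimation from batched broken random samples. arXiv:2602.09833.
- Della Vecchia, A., D. Filipović, and P. Schneider (2025). Kernel density machines. arXiv:2504.21419.
- Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited. arXiv:2503.14619.
- Kalbfleisch, J. D. and J. F. Lawless (1984). Least-squares estimation of transition probabilities from aggregate data. *Canad. J. Statist.* 12.
- Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
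- Lee, T. C., G. G. Judge, and A. Zellner (1970). *Estimating the Parameters of the Markov Probability Model from Aggregate Time Series Data.* North-Holland.
- Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Madansky, A. (1959). Least squares estimation in finite Markov processes. *Psychometrika* 24.
- Miller, G. A. (1952). Finite Markov processes in psychology. *Psychometrika* 17.
- Nuttall, A. H. (1976). Multivariate linear predictive spectral analysis employing weighted forward and backward averaging. Technical report, Naval Underwater Systems Center.
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.
- Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6.
- Sheldon, D., M. A. S. Elmohamed, and D. Kozen (2007). Collective inference on Markov models for modeling bird migration. *NIPS*.
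- Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018). Learning without mixing. *COLT*.
- Strand, O. N. (1977). Multichannel complex maximum entropy (autoregressive) spectral analysis. *IEEE Trans. Automat. Control* 22.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Plas, A. P. (1983). On the estimation of the parameters of Markov probability models using macro data. *Ann. Statist.* 11.
- Wolfer, G. and A. Kontorovich (2019). Minimax learning of ergodic Markov chains. *ALT*.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

Let $p_i$ be row $i$ of $P$, written as a column, and let $\mathbf e_j$ be the $j$th unit vector. An individual who moves from $i$ to $j$ contributes $(n\Pi)^{-1/2}(\mathbf e_j-p_i)$ to $\xi_{t+1}$. Given $\mathcal F_t$, these contributions are independent and centered, and $|\mathbf e_j-p_i|^2\le2$.

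The covariance formula holds with $\Sigma_i=\Pi^{-1/2}(\operatorname{diag}(p_i)-p_ip_i^\top)\Pi^{-1/2}$. Stationarity gives $\sum_i\pi_i\Sigma_i=I-K^\top K$.

The reversed paths are independent stationary chains that move from $j$ to $i$ with probability $Q_{ij}/\pi_j$. Reversal therefore transposes $Q$, and hence $K$. ∎

### A.2 Proof of Lemma 3.1

Let $\alpha_r$ and $\alpha'_s$ be the eigenvalues of $A_0$ and $A_1$. Use an orthonormal eigenbasis of $A_0$ on the left and one of $A_1$ on the right. In these bases the Sylvester equation reads
$$
\mathcal S(R)_{rs}=R_{rs}/(\alpha_r+\alpha_s').\tag{9}
$$
Now (7) follows from $\alpha_r+\alpha'_s\ge2\sqrt{\alpha_r\alpha'_s}$. Setting the gradient of (6) to zero gives the formula for $\hat K$. ∎

### A.3 Proof of Theorem 4.1

Write $x_t=\sqrt n\,u+z_t$, so that $z_t\perp u$. Call time $t$ *regular* if $\max_iz_t(i)^2\le3\ell$. Since $n\pi_*\ge12\ell$, Chernoff's bound shows that all times $0,\dots,T$ are regular except with probability $2d(T+1)e^{-\ell}\le\delta/2$. At a regular time,
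$$
\frac12\le\frac{N_t(i)}{n\pi_i}\le\frac32,\qquad |z_t|^2\le\zeta:=3d\ell\le\frac n4 .\tag{10}
$$

For the block $0,\dots,m$, sums over $t$ run from $0$ to $m-1$. Define
$$
G_0=\sum x_tx_t^\top,\quad G_1=\sum x_{t+1}x_{t+1}^\top,\quad M=\sum x_t\xi_{t+1}^\top,\quad M'=\sum x_{t+1}\eta_t^\top .
$$
For $\theta\in(0,1]$, put $\Sigma_\theta=\Sigma+\theta I$, $\Sigma'_\theta=\Sigma'+\theta I$, and $L=\log(\ell/\theta)\ge1$. The next two lemmas do not use (5).

**Lemma A.1.** *Let $m\ge C\big(d^2L+(\log d)/(n\pi_*\theta)\big)$. There is an event $F\in\mathcal F_m$ with $\mathbb P[F\mid\mathcal F_0]\ge0.96$ such that, if $F$ occurs and times $0,\dots,m$ are regular, then for all $v,w\in\mathbb R^d$,*
$$
\|(G_0+m\theta I)^{-1/2}M\,\Sigma_\theta^{-1/2}\|_F^2\le Cd^2L,\tag{11}
$$
$$
m\,v^\top\Sigma_\theta v\le16\sum(v^\top x_{t+1}-w^\top x_t)^2+50m\theta(|v|^2+|w|^2),\tag{12}
$$
$$
\sum(v^\top\xi_{t+1})^2\le Cmd\,v^\top\Sigma_\theta v,\qquad\Big(\sum v^\top\xi_{t+1}\Big)^2\le Cmd\,v^\top\Sigma v .\tag{13}
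$$

*Proof.* In Steps 1–3 we replace $x_t$ and $\xi_{t+1}$ by zero whenever $t$ is not regular. Probabilities and expectations are conditional on $\mathcal F_0$. Let $y_{t+1}=\Sigma_\theta^{-1/2}\xi_{t+1}$, and let $W_t$ be its covariance given $\mathcal F_t$. Lemma 2.1 and (10) give $W_t\preceq\frac32I$. At regular times they also give $W_t\succeq\frac12\Sigma_\theta^{-1/2}\Sigma\Sigma_\theta^{-1/2}$.

*Step 1: self-normalization.* We use the potential argument of Lai and Wei (1982). Put
$$
\Lambda=m\theta\Big(I+\frac n\zeta uu^\top\Big),\qquad V_t=\Lambda+\sum_{s<t}x_sx_s^\top,\qquad\Phi_t=\Big\|V_t^{-1/2}\sum_{s<t}x_sy_{s+1}^\top\Big\|_F^2 .
$$
The matrix $V_{t+1}\succeq V_t$ is $\mathcal F_t$-measurable, and $x_t^\top V_{t+1}^{-1}x_t=1-\det V_t/\det V_{t+1}$. Hence
$$
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+(\operatorname{tr}W_t)\,x_t^\top V_{t+1}^{-1}x_t\le\Phi_t+\frac{3d}2\log\frac{\det V_{t+1}}{\det V_t}.
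$$
By (10), $x_t^\top\Lambda^{-1}x_t\le2\zeta/(m\theta)$. The arithmetic–geometric mean inequality therefore gives
$$
\log(\det V_m/\det\Lambda)\le d\log(1+6\ell/\theta)\le3dL .
$$
By Markov's inequality, $\Phi_m\le450d^2L$ with probability at least $0.99$.

*Step 2: a lower bound on the innovations.* Given $\mathcal F_t$, write $y=y_{t+1}=\sum_ay^a$ as in Lemma 2.1. Let $W^a$ be the covariance of $y^a$, and put $\kappa=2/(n\pi_*\theta)+3d$. Conditionally on $\mathcal F_t$,
$$
\mathbb E\,(yy^\top)^2=\sum_a\mathbb E\,|y^a|^2y^ay^{a\top}+\sum_{a\ne a'}\big((\operatorname{tr}W^{a'})W^a+2W^aW^{a'}\big)\preceq\kappa W_t .
$$
Here we used $|y^a|^2\le2/(n\pi_*\theta)$ and $\sum_{a\ne a'}W^aW^{a'}\preceq W_t^2$.

Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, it follows that $\log\mathbb E[e^{-yy^\top/\kappa}\mid\mathcal F_t]\preceq-W_t/(2\kappa)$. For symmetric matrices $H$ (fixed) and $Y$ (random), Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$; see Tropp (2012, Corollary 3.3). Thus
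$$
\operatorname{tr}\exp\Big(\kappa^{-1}\sum_{s<t}\big(\tfrac12W_s-y_{s+1}y_{s+1}^\top\big)\Big)
$$
is a supermartingale that starts at $d$. With probability at least $0.99$, its value at $m$ is at most $100d$. If all times are regular, this implies
$$
\sum\xi_{t+1}\xi_{t+1}^\top\succeq\frac m4\Sigma-\kappa\log(100d)\,\Sigma_\theta .\tag{14}
$$

*Step 3: upper bounds on the innovations.* The innovations lie in the range of $\Sigma$. Writing $\Sigma^+$ for the pseudoinverse, both $\sum|y_{t+1}|^2$ and $|(\Sigma^+)^{1/2}\sum\xi_{t+1}|^2$ have mean at most $3md/2$. Each is at most $150md$ with probability at least $0.99$, which gives (13). Let $F$ be the intersection of the four events from Steps 1–3.

*Step 4: conclusion.* Suppose that $F$ occurs and all times are regular. Put $h=Kv-w$ and
$$
e_t=v^\top x_{t+1}-w^\top x_t=h^\top x_t+v^\top\xi_{t+1}.
$$
We also have $e_t=\sqrt n\,u^\top h+v^\top z_{t+1}-w^\top z_t$. Hence $n(u^\top h)^2\le2e_t^2+2\zeta(|v|+|w|)^2$. Summing over $t$ and using $|h|\le|v|+|w|$ yields
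$$
h^\top\Lambda h\le\sum e_t^2+6m\theta(|v|^2+|w|^2).\tag{15}
$$
For $v=0$ this gives $V_m\preceq6(G_0+m\theta I)$, so (11) follows from Step 1.

For (12), complete the square in $h$:
$$
\sum e_t^2+h^\top\Lambda h=h^\top V_mh+2h^\top Mv+\sum(v^\top\xi_{t+1})^2\ge\sum(v^\top\xi_{t+1})^2-\Phi_m\,v^\top\Sigma_\theta v .
$$
The condition on $m$ ensures $\Phi_m+\kappa\log(100d)\le m/8$. By (14), the right side is then at least $\frac m8v^\top\Sigma_\theta v-\frac m4\theta|v|^2$. Combining this with (15) proves (12). ∎

Applying Lemma A.1 in reversed time gives an event $F'$. On it, the same bounds hold with $G_1,M',\Sigma',\eta$ in place of $G_0,M,\Sigma,\xi$, and with $x_t$ and $x_{t+1}$ exchanged.

Let $\rho_i=\hat\pi_i/\pi_i$ and $D=\operatorname{diag}(\rho)^{1/2}$, and define
$$
K_+=DKD^{-1}=\hat\Pi^{1/2}P\,\hat\Pi^{-1/2},\qquad K_-=D^{-1}KD .
$$

**Lemma A.2.** *Let $m$ be as in Lemma A.1. Suppose that $F$ and $F'$ occur and that times $0,\dots,m$ are regular. Suppose also that either $\lambda=m\theta$, or $\lambda=0$ and $G_0,G_1\succeq m\theta I$. Then*
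$$
DA_0D\succeq\frac m{100}\Sigma'_\theta,\qquad DA_1D\succeq\frac m{100}\Sigma_\theta,\tag{16}
$$
$$
\hat K-K_+=\Delta+2\lambda\,\mathcal S(B_0-K_+)\quad\text{with}\quad\|\Delta\|_F^2\le Cd^2L/m,\tag{17}
$$
*and $\mathcal E(\hat P)\le3\|\hat K-K_+\|_F^2$.*

*Proof.* By (10), $\rho_i\in[\frac12,\frac32]$. The last claim follows because $\mathcal E(\hat P)=\|D^{-1}(\hat K-K_+)D\|_F^2$. Under either condition on $\lambda$,
$$
DA_sD=G_s+\lambda D^2\succeq\tfrac12(G_s+m\theta I),\qquad s=0,1.\tag{18}
$$
Together with (12) for $w=0$ and its reversed version, this gives (16).

The cross moment has the two expansions
$$
\sum x_tx_{t+1}^\top=G_0K+M=KG_1+M'^\top .
$$
Adding them and applying Lemma 3.1 gives the identity in (17), with
$$
\Delta=\mathcal S\big(D^{-1}(M+M'^\top)D^{-1}\big)+\mathcal S\big((K_--K_+)(A_1-\lambda I)\big).
$$
By (7), (16), (18), and (11),
$$
\|\mathcal S(D^{-1}MD^{-1})\|_F^2\le\tfrac14\operatorname{tr}\big[(DA_0D)^{-1}M(DA_1D)^{-1}M^\top\big]\le Cd^2L/m .
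$$
The term with $M'^\top$ is bounded in the same way, using $F'$.

By (9), the remaining term of $\Delta$ has norm at most $\|K_--K_+\|_F$. Put $Z=\sum z_t$ and $H=2I-K-K^\top$. We have $\rho_i=1+Z_i/(m\sqrt{n\pi_i})$ and $K_{ij}^2\le Q_{ij}/\pi_*$. Therefore
$$
\|K_--K_+\|_F^2=\sum_{i,j}K_{ij}^2\frac{(\rho_i-\rho_j)^2}{\rho_i\rho_j}\le\frac4{\pi_*}\sum_{i,j}Q_{ij}(\rho_i-\rho_j)^2=\frac{4Z^\top HZ}{n\pi_*m^2}.
$$
We bound the numerator by a forward–backward martingale decomposition, as in Lyons and Zheng (1988):
$$
HZ=\sum\xi_{t+1}+\sum\eta_t-(I-K)(z_m-z_0).
$$
Note that
$$
H=\Sigma+(I-K)^\top(I-K)=\Sigma'+(I-K)(I-K)^\top .
$$
Take the inner product of the decomposition with $Z$, and use (13), its reversed version, and (10). This gives
$$
Z^\top HZ\le C\big(\sqrt{md}+\sqrt\zeta\big)\sqrt{Z^\top HZ}.
$$
Since $n\pi_*\ge12\ell$, we conclude that $\|K_--K_+\|_F^2\le Cd/m$. ∎

We now prove the theorem. Take $\theta=\gamma/200$, and suppose that all times are regular.

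*Invertibility.* Apply Lemma A.1 also to the snapshots $N_0,N_k,\dots,N_{km'}$, where $m'=\lfloor m/k\rfloor$, with parameter $k\theta$. Condition (8) allows this. The subsampled chain has matrix $K^k$, and (5) gives $I-(K^k)^\top K^k\succeq k\gamma(I-uu^\top)$.

Let $v$ be a unit vector. If $(u^\top v)^2\le\frac12$, then (12) for the subsampled chain, with $w=0$, yields
$$
16\,v^\top G_1v\ge m'k(\gamma/2-50\theta)\ge m\gamma/8 .
$$
If $(u^\top v)^2>\frac12$, then (10) and $z_t\perp u$ give $(v^\top x_t)^2\ge n/8$ for all $t$. In both cases $v^\top G_1v\ge m\theta$. The same argument in reversed time gives $G_0\succeq m\theta I$.

Hence, on the two forward and the two backward events of a block, Lemma A.2 applies with $\lambda=0$. It gives $\mathcal E(\hat P)\le Cd^2\log(\ell/\gamma)/m$.

*Combining the blocks.* Given all paths up to the start of a block, its two forward events both occur with probability at least $0.92$. By the Azuma–Hoeffding inequality, they fail in $b/4$ or more blocks with probability at most $e^{-2(0.17)^2b}\le\delta/4$. The same holds for the backward events, using the reversed filtration.

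So with probability at least $1-\delta$, all times are regular and more than half of the block estimators obey the error bound. By (10), the norms $\|\cdot\|_\pi$ and $\|\cdot\|_{N_0/n}$ agree within a factor $\sqrt3$.

If more than half of the estimators lie within distance $r$ of $P$, then the selected ball has radius at most $2r$ and contains one of them. Its center is thus within $3r$ of $P$. Consequently $\mathcal E(\hat P_\delta)\le Cd^2\log(\ell/\gamma)/m$, which is at most $\varepsilon^2$ by (8). ∎

### A.4 Proof of Theorem 4.2

**Part 1.** We use the following result of Bai and Hsing (2005), in the form given by Jiao et al. (2025, Theorem 1 and Remark 1). Let a joint law have a square-integrable density relative to the product of its marginals. Let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the associated integral operator. Draw $r$ independent pairs and shuffle their second coordinates. Then the likelihood ratio against independence has second moment equal to the coefficient of $s^r$ in $\prod_{j\ge0}(1-s\sigma_j^2)^{-1}$. In particular, for every $r$, this second moment is at most
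$$
\prod_{j\ge1}(1-\sigma_j^2)^{-1}.\tag{19}
$$

Let $q=\lfloor d/4\rfloor$ and $\tau=65\varepsilon\le\frac12$. Fix disjoint sets $I_0,I_1$ of $2q$ states each. For a sign matrix $\chi\in\{\pm1\}^{q\times q}$, define
$$
h=\tau\,\chi\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\ \text{ on }I_0\times I_1,\qquad h=0\ \text{ elsewhere},
$$
and put $P_{ij}=(1+h_{ij})/d$. This matrix is doubly stochastic and $\|K-uu^\top\|\le\tau/2$, so it belongs to the class.

By the Gilbert–Varshamov bound, there are at least $e^{q^2/8}$ sign matrices at mutual Hamming distance at least $q^2/4$. In the $\ell_1$ distance of (4), the corresponding chains are separated by at least $2q^2\tau/d^2\ge\tau/32>2\varepsilon$.

A path has probability $d^{-(T+1)}\prod_t(1+h_{X_tX_{t+1}})$. Give each state one of three labels, according to whether it lies in $I_0$, in $I_1$, or in neither. Two transitions of a path from $I_0$ to $I_1$ never share a time point, and $h$ has zero row and column sums. It follows that:

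- The law of the labels does not depend on $h$.
- Given the labels, the transitions from $I_0$ to $I_1$ are independent, with density $1+h$ relative to the uniform law on $I_0\times I_1$.
- All other positions are independent of these, and uniform within their label.

Reveal all labels and all other positions. For each $t$, also reveal the shuffled sample of the transitions from $I_0$ to $I_1$ made at step $t$. The counts are a function of this information.

For the density $1+h$ we have $\sum_{j\ge1}\sigma_j^2=\tau^2$, so (19) is at most $(1-\tau^2)^{-1}$. The Kullback–Leibler divergence of the revealed data from their law under $h=0$ is therefore at most $-T\log(1-\tau^2)\le2T\tau^2$.

By Fano's inequality, every estimator fails on one of these chains with probability at least $1-8(2T\tau^2+\log2)/q^2$. As $q\ge5$, this exceeds $1/2$ when $T\le q^2/(64\tau^2)$.

**Part 2.** Give mass $\pi_*$ to each of the first $d-1$ states and the remaining mass to the last. Form $p=\lfloor(d-1)/2\rfloor$ disjoint pairs among the first $d-1$ states. For $\chi\in\{0,1\}^p$, let $R_\chi$ be the permutation matrix that swaps the two states of each pair $r$ with $\chi_r=1$. Put
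$$
P_\chi=(1-\gamma)R_\chi+\gamma\mathbf 1\pi^\top .
$$
Then $\pi$ is stationary and $\|K-uu^\top\|=1-\gamma$, so $P_\chi$ belongs to the class. Flipping one bit moves $P_\chi$ by $2(1-\gamma)>2\varepsilon$ in $\|\cdot\|_\pi$.

Realize all these populations on one probability space. At each step an individual is *refreshed* with probability $\gamma$ and then jumps to a new draw from $\pi$. Otherwise it follows $R_\chi$. The pair in which an individual sits at any time does not depend on $\chi$.

Let $T\le1/(32n\pi_*\gamma)$. Call a pair *eligible* if:

- its initial total is even, which has probability $\frac12(1+(1-4\pi_*)^n)\ge\frac12$;
- this total is at most $16n\pi_*$, which fails with probability at most $\frac18$;
- no refresh starts or ends in it, which fails with probability at most $4nT\gamma\pi_*\le\frac18$.

Each pair is eligible with probability at least $1/4$. Hence at least $p/8$ pairs are eligible with probability at least $1/8$.

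Condition on everything except the initial positions within the pairs, which are independent fair coins. The eligible pairs then start with equal counts in their two states independently, each with probability at least $(32n\pi_*)^{-1/2}$. So some eligible pair is tied with probability at least $c_0\min\{1,d/\sqrt{n\pi_*}\}$, for an absolute constant $c_0>0$.

On this event, flipping the bit of that pair leaves all counts unchanged, for every $\chi$. Any estimator then fails for at least half of all $\chi$. This proves the claim with $c=c_0/4$. ∎

### A.5 Proof of Proposition 4.4

Take
$$
P=(1-\gamma)\begin{pmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{pmatrix}+\frac\gamma3\mathbf 1\mathbf 1^\top .
$$
Its eigenvalues are $1$, $1-\gamma$, and $0$. Let $\hat P$ be a conditional least squares solution, and put $\varphi=\hat P(1,-1,0)^\top$. Since $P(1,-1,0)^\top=0$, we have $|\varphi|^2\le2\mathcal E(\hat P)$.

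Let $y_t=N_t(1)-N_t(2)$, and let $e_t$ be $N_t(3)$ minus its average over $t<T$. Because the total count is fixed, $e_t$ is a linear function of $N_t$. The normal equations therefore give $\sum_{t<T}e_t(y_{t+1}-\varphi^\top N_t)=0$. Expanding $\varphi^\top N_t$ in terms of $n$, $y_t$, and $N_t(3)$ yields
$$
\Big|\sum e_ty_{t+1}\Big|\le2|\varphi|\Big(\Big|\sum e_ty_t\Big|+|e|^2\Big).\tag{20}
$$

For large $n$, with probability at least $0.99$, we have $e\ne0$ and $N_t(3)\le n/2$ for all $t$. Condition on who is in state 3 at each time. All other positions are then independent fair choices between states 1 and 2. On the event just described, $\sum e_ty_{t+1}$ is a Rademacher sum with variance at least $n|e|^2/2$. By the Paley–Zygmund inequality, its modulus is at least $\sqrt n|e|/2$ with probability at least $1/12$.

Chebyshev's inequality gives $|\sum e_ty_t|\le10\sqrt n|e|$ with probability at least $0.99$. Moreover,
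$$
\mathbb E|e|^2\le\sum_{t<T}\mathbb E\big(N_t(3)-N_0(3)\big)^2\le\sum_{t<T}n\gamma t\le n/2,
$$
so $|e|^2\le50n$ with probability at least $0.99$.

All these events occur with probability at least $0.99/12-0.02>1/20$. Then (20) gives $|\varphi|\ge1/70$, and hence $\mathcal E(\hat P)\ge10^{-4}$. ∎

### A.6 Proof of Theorem 5.1

Use one block, so that $m=T$, and set
$$
\ell=\log(80dT),\qquad\omega=\pi_*/T,\qquad q_r=n^{-1/2}\omega^{2r},\qquad\theta=q_7,\qquad\lambda=T\theta .
$$
Since $n\ge\omega^{-30}$, we have $n\pi_*\ge12\ell$, $n\pi_*\theta\ge1$, and $L\le2\log n$. Thus Lemma A.1 applies. With probability at least $0.87$, all times are regular and $F$ and $F'$ occur. We work on this event, where Lemma A.2 holds. By taking the constant in the hypothesis large, we may assume that $\|\Delta\|_F\le1/20$ and that $d^2\omega/\pi_*$ is below any prescribed absolute constant.

Write $E=B_0-K_+$. All eigenvalues of $A_0$ and $A_1$ are at least $\lambda$. So the factor $2\lambda/(\alpha_r+\alpha_s')$ from (9) is bounded both by $\sqrt{\lambda/\alpha_r}$ and by $\sqrt{\lambda/\alpha'_s}$. For every vector $y$ it follows that
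$$
\|2\lambda\mathcal S(E)\|_F^2\le\lambda\|EA_1^{-1/2}\|_F^2,\qquad|2\lambda\mathcal S(E)^\top y|^2\le\lambda\|E\|_F^2\;y^\top A_0^{-1}y .\tag{21}
$$

**Step 1: the flow graph.** Form a bipartite graph with $d$ *sources* and $d$ *targets*, in which edge $(i,j)$ has weight $Q_{ij}$. A *$q$-component* is a connected component of the graph formed by the edges of weight at least $q$. Every vertex has an edge of weight at least $\pi_*/d\ge q_1$, so each $q_r$-component with $r\geq 1$ contains both sources and targets. Let $\beta(a,a')$ be the largest $q\ge 0$ for which vertices $a$ and $a'$ share a $q$-component, with $\beta(a,a)=\infty$.

For a function $f$ on sources and a function $g$ on targets, put $\mathcal D(f,g)=\sum_{i,j}Q_{ij}(f_i-g_j)^2$. With $w=\Pi^{1/2}f$ and $v=\Pi^{1/2}g$,
$$
v^\top\Sigma v=\min_f\mathcal D(f,g)=\mathcal D(Pg,g),\qquad w^\top\Sigma'w=\min_g\mathcal D(f,g).\tag{22}
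$$
View $\psi=(f,g)$ as one function on the vertices. Cauchy–Schwarz along a path of fewer than $2d$ edges gives, for $a\neq a'$,
$$
\beta(a,a')\,(\psi_a-\psi_{a'})^2\le2d\,\mathcal D(f,g).\tag{23}
$$

**Step 2: what the prior must achieve.** Suppose that for each source $i$ we have found a target $j(i)$ with
$$
\beta(i,j(i))\ge q_6 .\tag{24}
$$
Let $P_0$ be the transition matrix of the map $i\mapsto j(i)$, and take $B_0=\hat\Pi^{1/2}P_0\hat\Pi^{-1/2}$. By (22), (23), and (16), every $g$ satisfies
$$
|E\hat\Pi^{1/2}g|^2=\sum_i\hat\pi_i\big(g_{j(i)}-(Pg)_i\big)^2\le\frac{2d}{q_6}v^\top\Sigma v\le\frac{200d}{Tq_6}\,|A_1^{1/2}\hat\Pi^{1/2}g|^2 .
$$
Then (21) gives $\|2\lambda\mathcal S(E)\|_F^2\le200d^2\omega^2\le200d^2/T$, and the theorem follows from Lemma A.2. It remains to achieve (24).

**Step 3: estimating the components on each side.** For distinct vertices $a,a'$ on the same side, define
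$$
\hat\beta(a,a')=\min_{\psi_a-\psi_{a'}=1}\Big\{\frac1{nT}\sum_{t<T}(g^\top N_{t+1}-f^\top N_t)^2+\theta(|f|^2+|g|^2)\Big\}.
$$
Let $a,a'$ be targets. Sources are handled in reversed time. By (12), (22), and (23), we have $\hat\beta\ge\beta/(100d)$.

For an upper bound, consider the vertices $a''$ with $\beta(a,a'')>\beta(a,a')$. Every edge leaving this set has weight at most $\beta(a,a')$. Let $g$ be the indicator of its targets, so that $v^\top\Sigma v\le d^2\beta$ by (22). Choosing $f=Pg$ and applying (13) gives $\hat\beta\le Cd^3\max\{\beta,\theta\}$. Altogether,
$$
\omega\beta\le\hat\beta\le\max\{\beta,\theta\}/\omega .
$$

Let $S_r(a)$ be the set of vertices on the side of $a$ in its $q_r$-component. Let $U_r(a)$ consist of $a$ and all $a'$ on the same side with $\hat\beta(a,a')\ge\omega q_r$. These sets are observable, and
$$
S_r(a)\subseteq U_r(a)\subseteq S_{r+1}(a),\qquad1\le r\le5.\tag{25}
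$$

**Step 4: sources with $U_1(i)=U_4(i)$.** These are matched by their totals. By (25), $U_1(i)=S_2(i)=S_4(i)$. As every $q_2$-component contains a source, the $q_2$- and $q_4$-components of $i$ coincide. Their targets therefore satisfy $U_2(j)=U_3(j)$. Conversely, any target with $U_2(j)=U_3(j)$ has $U_2(j)=S_3(j)$. Among the targets with this property, let $j(i)$ minimize
$$
\big|N_0(U_1(i))-N_1(U_2(j))\big|,
$$
where $N_t(S)$ denotes the total count in $S$.

Let $J$ be the number of individuals whose first transition uses an edge of weight below $q_3$. For a target in the component of $i$, the criterion is at most $J$. So (24) holds provided that the totals $N_1$ on the target sides of distinct $q_3$-components differ by more than $2J$.

Markov's inequality gives $J\le100nd^2q_3$ with probability at least $0.99$. The difference of two such totals is a sum of $n$ i.i.d. integer variables whose atoms are at most $1-\pi_*$. By the Kolmogorov–Rogozin inequality (Rogozin, 1961), the atoms of the sum are at most $C/\sqrt{n\pi_*}$. The probability that some difference is at most $200nd^2q_3$ in modulus is thus bounded by
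$$
Cd^2(1+nd^2q_3)/\sqrt{n\pi_*}\le C\omega^4\le0.01 .
$$

**Step 5: sources with $U_1(i)\ne U_4(i)$.** These are matched by a pilot estimator. Let $\tilde P$ be the block estimator with $B_0=0$. Put $|\mu|_*=|\hat\Pi^{-1/2}\mu|$, and note that $\|\mu\|_1\le|\mu|_*$. Let $\mathcal V$ be the set of vectors $\mu$ that are supported on $U_5(i)$, sum to zero, and satisfy $|\mu|_*\le1$. For a matrix $B$ and a target $j$, define
$$
s_B(j)=\max_{\mu\in\mathcal V}\big|\mathbf 1_{U_5(j)}\,B^\top\mu\big|_*,
$$
where the indicator acts entrywise. Let $j(i)$ maximize $s_{\tilde P}$.

We first compare $s_{\tilde P}$ with $s_P$. Let $\mu\in\mathcal V$ and $y=\hat\Pi^{-1/2}\mu$. Since $U_5(i)\subseteq S_6(i)$, (22) and (23) give $(\mu^\top f)^2\le(2d/q_6)\,w^\top\Sigma'w$ for all $f$. By (16), $y^\top A_0^{-1}y\le200d/(Tq_6)$. Also $\|K_+\|_F^2\le3d$. Now (17) and (21) yield
$$
|(\tilde P-P)^\top\mu|_*\le\|\Delta\|_F+\sqrt{600}\,d\omega\le\tfrac1{10}.
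$$
Hence $|s_{\tilde P}(j)-s_P(j)|\le1/10$ for every $j$.

If $\beta(i,j)<q_6$, then $U_5(i)$ and $U_5(j)$ lie in different $q_6$-components. All entries of $K_+$ between them are at most $\sqrt3q_6/\pi_*$, so $s_P(j)\le\sqrt3dq_6/\pi_*\le1/10$.

Now let $j$ be a target in the $q_1$-component of $i$. By (25) and $U_1(i)\ne U_4(i)$, the $q_5$-component of $i$ contains two distinct $q_1$-components. Call their source sides $I$ and $\tilde I$, with $\pi(I)\le\pi(\tilde I)$, and let $I'$ be the target side belonging to $I$. Then $I\cup\tilde I\subseteq U_5(i)$ and $I'\subseteq U_5(j)$.

Take $\mu=\pi(\cdot\mid I)-\pi(\cdot\mid\tilde I)$, so that $|\mu|_*^2\le4/\pi(I)$. The edges of weight below $q_1$ have total weight at most $d^2q_1\le\pi_*/20$. Hence $P^\top\mu$ gives mass at least $0.9$ to $I'$, and $\pi(I')\le1.05\,\pi(I)$. By Cauchy–Schwarz,
$$
s_P(j)^2\ge\frac{0.81}{\hat\pi(I')\,|\mu|_*^2}\ge\frac{0.81}{1.5\cdot1.05\cdot4}>\frac19 .
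$$
This target has $s_{\tilde P}(j)>\frac13-\frac1{10}>\frac15$, while every target that violates (24) has $s_{\tilde P}\le\frac15$. So the maximizer satisfies (24).

All events used above occur together with probability at least $0.87-0.02>4/5$. ∎
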